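# Cycles of chaotic saddles in excitatory–inhibitory threshold-linear networks

Claude

*Autonomous unpublished manuscript*

Neural populations often pass through a reproducible sequence of states, while the time spent in each state varies irregularly. Zang and Curto proposed excitatory–inhibitory threshold-linear networks (E-I TLNs) as a model of this behavior. They classified the fixed points on paths and cycles, observed sequential chaotic oscillations numerically, and conjectured that these consist of successive visits to chaotic saddles. We prove that such dynamics occur on every cycle. For each $n\ge3$ there is a nonempty open set of parameters, with weak excitation, strong inhibition and unstable singletons, for which the $n$-cycle network has $n$ chaotic saddles connected in the order of the graph. Every sequence of dwell times, counted in bursts, is realized. For $n=3$ the parameters can be chosen so that all solutions are bounded. For $n\ge4$ our parameters also admit unbounded solutions. We do not prove that the resulting invariant set is an attractor. We also obtain chaos, for suitable parameters, on every graph with at least two nodes, and show that under strong inhibition only singleton fixed points can be linearly stable, whatever the graph.

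**Contents.** 1 Introduction · 2 Preliminaries · 3 Results · 4 Discussion · References · 5 Appendix

## 1 Introduction

A deterministic model of sequential metastability has to explain both a fixed order of states and irregular dwell times. Heteroclinic cycles explain the order, and recent work realizes nearby periodic orbits in neural-field models [2]. Heteroclinic cycles between chaotic sets, known as cycling chaos, occur in symmetric systems of coupled chaotic cells [5].

E-I TLNs [3] are piecewise-linear networks built from a directed graph and one inhibitory node. Zang and Curto [1] determined their fixed points on paths and cycles. Under strong inhibition they found that all $2^n-1$ possible supports occur. When the singleton fixed points are also unstable, their simulations show *sequential chaotic oscillations* (SCOs): one node oscillates irregularly for an unpredictable time and then yields to its successor. They conjectured that SCOs are organized by a sequence of chaotic saddles, that is, non-attracting chaotic invariant sets.

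The evidence for chaos in [1] is numerical, as it is for the competitive networks of [10]. Horseshoes have been established in other piecewise-linear systems [8] and studied in other small neural networks [11]. We know of no earlier proof of chaos in a graph-based E-I TLN.

Our main result, Theorem 2, passes from the fixed points of the cycle network to its dynamics. For an open set of parameters it gives the conjectured cycle of chaotic saddles, with arbitrary dwell sequences. The proof needs no computer assistance. Theorem 3 gives chaotic sets, without the connections, on all graphs with at least two nodes. Theorem 1 extends the strong-inhibition classification of [1], and the weak-inhibition classification for paths, to arbitrary graphs under explicit conditions, and adds stability.

Several ingredients have precedents. We use the splitting into $z$-mode and mean mode from [1]. Bursts organized by excursions toward infinity were studied by Knobloch and Moehlis [6]. Our symbolic dynamics comes from covering relations in the sense of [12].

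Section 2 fixes notation. Section 3 proves the theorems from five lemmas, and Section 4 describes what remains open. The lemmas are proved in the Appendix.

## 2 Preliminaries

**E-I TLN dynamics.** Let $G$ be a loopless directed graph on $[n]$. Put $A_{ij}=1$ if $j\to i$, and $A_{ij}=0$ otherwise. Rescaling the rates makes the external input equal to $1$. With $S=\sum_{i=1}^n x_i$, the network is

$$\dot x=-x+[y]_+,\qquad y=(c+aA)x+(1-x_I)\mathbf 1,\qquad \tau_I\dot x_I=-x_I+cS. \tag{1}$$

Here $a,c,\tau_I>0$, and $a=0$ will serve as a limiting case. *Strong inhibition* means $c>a+1$.

We study (1) on all of $\mathbb R^{n+1}$ and write $\phi^a_t$ for its flow. By variation of constants, a solution bounded on $\mathbb R$ lies in the nonnegative orthant, where (1) is the model of [1]. We use the maximum norm.

Put $\Sigma=\sum_i[y_i]_+=\dot S+S$ and $p=1-x_I-\dot x_I$. Then

$$\dot y=-y+(c+aA)[y]_++p\mathbf 1,\qquad \tau_I\dot p=1-p-c\Sigma. \tag{2}$$

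When $\tau_I=1$ we have $p=1-cS$.

**Fixed points.** The *e-support* of a fixed point is $\sigma=\{i\in[n]:x_i>0\}$. The fixed point is *linearly unstable* if the Jacobian on $\sigma\cup\{I\}$ has an eigenvalue with positive real part. A singleton fixed point is linearly unstable exactly when $c>1+1/\tau_I$ [1].

**Active nodes and leaders.** Node $i$ is *active* if $y_i>0$, and it *leads* if $x_i>x_j$ for all other $j\in[n]$. A state is *silent* if no excitatory node is active, and *synchronous* if $x_1=\dots=x_n$. On the $n$-cycle, indices are taken modulo $n$, and the synchronous states form an invariant plane.

## 3 Results

### 3.1 Fixed points on arbitrary graphs

**Theorem 1 (Fixed points).** *Let $G$ have maximum in-degree $\Delta$, and let $\rho(A)$ be the spectral radius of $A$. For every $\tau_I>0$:*

*(i) If $c>1+a\Delta$, each nonempty $\sigma\subseteq[n]$ is the e-support of exactly one fixed point.*

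*(ii) If $c<1-a\rho(A)$, there is exactly one fixed point, and its e-support is $[n]$.*

*(iii) If $c>1+a$, every fixed point with $|\sigma|\ge2$ is linearly unstable.*

Part (i) contains Theorems 1(i) and 2(i) of [1]. By Rule 4 of [1], its threshold is sharp when some node has $\Delta$ pairwise nonadjacent in-neighbors. Part (ii) extends Theorem 1(iii) of [1] to all acyclic graphs, since these have $\rho(A)=0$.

*Proof.* (i) Let $q=a/(c-1)$, so $q\Delta<1$. The map $v\mapsto\mathbf 1-qA_\sigma v$ is a contraction of $[0,1]^\sigma$. Its fixed point $v$ is positive and has $\sum v_i\ge1$. The equations on $\sigma\cup\{I\}$ force $x_\sigma=sv$, with $s=(c\sum v_i-c+1)^{-1}>0$. For $k\notin\sigma$ we then have $y_k\le(c-1)s(q\Delta-1)<0$.

(ii) A fixed point satisfies $(1-c)x=[aAx+(1-x_I)\mathbf 1]_+$. If $x_I\ge1$, then $(1-c)x\le aAx$. This forces $x=0$ and $x_I=0$, a contradiction. Hence $x=(1-x_I)(1-c-aA)^{-1}\mathbf 1>0$, and $x_I=cS$ determines a unique $x_I\in(0,1)$.

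(iii) We use principal minors, as is done with $2\times2$ minors in [4]. Put $g=c-1>a$ and $m=|\sigma|$. If no eigenvalue has positive real part, the characteristic polynomial has nonnegative coefficients. Then $1/\tau_I\ge mg$, and the $3\times3$ principal minors have nonpositive sum.

The minor on $\{i,j,I\}$ is
$$\big((c-aA_{ij})(c-aA_{ji})-1\big)/\tau_I>0,$$
and it exceeds $mg^3$ when $i,j$ are nonadjacent. The minor on three excitatory nodes is $g^3-ba^2g+da^3$, where $b$ and $d$ count their directed $2$-cycles and $3$-cycles. It is positive if $b\le1$ or $(b,d)\in\{(2,1),(3,2)\}$. In the remaining case $(b,d)=(2,0)$, the triple contains a nonadjacent pair and the minor exceeds $-g^3$. Each pair lies in $m-2$ excitatory triples, so the sum is positive, a contradiction. ∎

### 3.2 Rules for the dynamics

Our orbits repeat three stages. The network first oscillates near synchrony, while differences between nodes grow and drift along the cycle. The leader then fires a large burst alone. Finally, the resulting inhibition returns the network close to synchrony. A larger burst gives a longer drift, which can pass the lead to the next node.

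In Lemmas 3.1–3.3 we take $\tau_I=1$ and $4\le c<4n$. Define $\nu\in(0,1]$ by $c=2+\nu+1/\nu$, and for $0<\beta\le1$ put

$$Q=\dot S-\nu(S-1),\qquad U_j=\{S>1,\ y_j>0,\ y_l<0\text{ for }l\ne j\},$$

$$\mathcal C_j(\beta)=\{x_j-x_k\ge\beta(x_j-x_l)\ge0\text{ for all }k,l\ne j\}.$$

In $U_j$, the sign of $Q$ decides whether the burst of node $j$ ends. A *synchronous onset* is a synchronous state with $y=0$ and $0\le S<1/c$. We work in one of two cases:

- **(A)** $n=3$, $c=4$ and $\beta=1$.
- **(B)** $n\ge2$ and $\beta$ are arbitrary, and $c<4n$ is sufficiently close to $4n$, depending on $n$ and $\beta$.

**Lemma 3.1 (Threshold crossing).** *Let $a=0$ and assume (A) or (B). There is a compact interval $\mathcal I\subset[0,1/c)$ with the following properties.*

*(a) From a synchronous onset with $S\in\mathcal I\cup\{0\}$, the solution is active for a time $T_{\rm on}$ and silent for a time $T_{\rm off}$. It then reaches a synchronous onset with $S\in\operatorname{int}\mathcal I$. All switches are transversal, and $(c-1)T_{\rm on}>T_{\rm off}$ if initially $S\in\mathcal I$.*

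*(b) Let $\gamma:[0,1]\to\mathcal C_j(\beta)$ be continuous. Suppose that $\gamma(0)$ is a synchronous onset with $S\in\mathcal I$, and that $j$ leads at $\gamma(r)$ for $r>0$. Then there are a compact interval $J\subset(0,1]$ and a continuous $t:J\to(0,\infty)$ such that $\phi^0_{t(r)}\gamma(r)\in U_j$ for $r\in J$, with $Q<0$ at the left end and $Q>0$ at the right end.*

The drift on the cycle is described by $\xi(\kappa)=e^{\kappa A}e_1$. We choose $\kappa_*$ so that node $2$ leads at $\xi(\kappa_*)$, and only nodes $1$ and $2$ attain the maximum for $0\le\kappa\le\kappa_*$.

For $n=3$ we have
$$\xi_j(\kappa)=\tfrac13e^\kappa+\tfrac23e^{-\kappa/2}\cos\!\big(\tfrac{\sqrt3}{2}\kappa-\tfrac{2\pi}{3}(j-1)\big).$$
So $\kappa_*=4\pi/(3\sqrt3)$ works, and $\xi(\kappa_*)\in\mathcal C_2(1)$. We use case (A).

For $n\ge4$ take $\kappa_*=3/2$. Here $\xi_j=\sum_{l\equiv j-1\ (n)}\kappa^l/l!$. For $0<\kappa<2$ the terms decrease from $l=1$ on, so $\xi_2>\xi_j$ for $j\ge3$. Also $\xi_1(\kappa_*)<1.3<\xi_2(\kappa_*)$. We fix $\beta$ with $\xi(\kappa_*)\in\mathcal C_2(\beta)$ and use case (B).

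Let $w(v)$ denote the state with $x=v$ and $y_1=0$.

**Lemma 3.2 (Drift).** *Assume (A) or (B). Either let $j=1$ and $a_k=0$, or let $j=2$ and $a_k\downarrow0$, with $G$ the cycle and $\beta$ as above. Along a subsequence there are $\epsilon_k\downarrow0$ and $s_k\to\infty$ such that:*

*(a) The solutions $\phi^{a_k}_t w(\epsilon_kv)$, for $|v|\le1$ and $0\le t\le s_k$, are uniformly bounded. Their values at $s_k$ converge uniformly to a continuous map $F(v)$.*

*(b) The path $\gamma(r)=F(re_1)$ satisfies the hypotheses of Lemma 3.1(b).*

*(c) There is $\eta_0\in(0,1)$ such that, if $v=r(e_1+u)$ with $0<r\le1$, $u_1=0$ and $|u|\le\eta_0$, only nodes $1$ and $j$ attain $\max_ix_i$ during $[0,s_k]$.*

On $U_j$ we use $Q$, $S$ and $(y_l)_{l\ne j}$ as coordinates.

**Lemma 3.3 (Bursts).** *Let $a=0$, or let $G$ be the cycle and $0\le a\le1$. Start in $U_j$ with $Q=-q\in[-1,0)$, and with the other coordinates in a compact set $\mathcal K\subset(1,\infty)\times(-\infty,0)^{n-1}$. Then node $j$ switches off and later on again, transversally, while all other nodes remain inactive. The state $\Psi$ at which it switches on depends continuously on the data. As $q\to0$, uniformly in $a$ and on $\mathcal K$, the peak of $x_j$ tends to infinity, $x_j(\Psi)\to0^+$, and $x_l(\Psi)/x_j(\Psi)\to0$ for $l\ne j$.*

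The last two lemmas hold for all positive parameters.

**Lemma 3.4 (No return).** *On the cycle, suppose that $x_{i+1}>x_i$ at time $t_0$, and that $\max(x_i,x_{i+1})>x_{i-1}$ on $[t_0,t_1]$. Then $x_{i+1}>x_i$ on $[t_0,t_1]$.*

**Lemma 3.5 (Boundedness).** *Suppose that $(c-1+a\vartheta+1/\tau_I)^2<4(1+\vartheta)c/\tau_I$ for $\vartheta=0$ and $\vartheta=\Delta$. Then every nonnegative solution eventually stays in a fixed bounded set.*

### 3.3 E-I TLNs on the $n$-cycle

**Theorem 2 (Sequential chaos on cycles).** *Let $G$ be the $n$-cycle, $n\ge3$, and let $H>1$. There is a nonempty open set $\mathcal P$ of parameters $(a,c,\tau_I)$, meeting $\{\tau_I=1\}$ and contained in*
$$\{a>0,\quad c>a+1,\quad c>1+1/\tau_I\},$$
*for which the network has a compact invariant set $\Lambda$ and constants $R>1$, $T_\pm>0$ with the following properties.*

*(i) Let $(i_k)_{k\in\mathbb Z}$ be any sequence with $i_{k+1}\in\{i_k,i_k+1\}$. There are a solution in $\Lambda$ and times $t_k$, with $T_-\le t_{k+1}-t_k\le T_+$, such that:*

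- *at $t_k$, node $i_k$ leads and all excitatory rates are below $1$;*
- *on $[t_k,t_{k+1}]$, the leader is unchanged if $i_{k+1}=i_k$, and changes exactly once otherwise;*
- *on $[t_k,t_{k+1}]$, node $i_{k+1}$ bursts above $HR$, while all other excitatory rates stay below $R$.*

*Periodic sequences are realized by periodic solutions.*

*(ii) The set $\Lambda$ contains compact invariant sets $\Lambda_1,\dots,\Lambda_n$ of positive topological entropy, with node $i$ leading everywhere on $\Lambda_i$. For each $i$, some solution tends to $\Lambda_i$ as $t\to-\infty$ and to $\Lambda_{i+1}$ as $t\to+\infty$.*

*(iii) If $n=3$, then $\mathcal P$ can be chosen so that every nonnegative solution eventually stays in a fixed bounded set. Along every solution, the lead can pass only from a node to its successor.*

By (ii), the sets $\Lambda_i$ are disjoint and none is Lyapunov stable, so they form a cycle of chaotic saddles. By (i), the numbers of bursts fired by successive leaders can be any sequence of positive integers.

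*Proof.* We first take $\tau_I=1$, with $c$ as in Section 3.2. On the section $\{y_i=0\}$, write $x=\zeta(e_i+u)$ with $u_i=0$.

*Step 1: approaches.* For $j=1,2$, Lemmas 3.2 and 3.1(b) give $\epsilon^j_k$, $s^j_k$, $F^j$, $J^j$ and $t^j$. Choose $\eta\in(0,\eta_0]$ and $q_*\in(0,1]$ so that, for $v=r(e_1+u)$ with $r\in J^j$ and $|u|\le\eta$:

- node $j$ leads along $\phi^0_tF^j(v)$ for $0\le t\le t^j(r)$;
- this segment ends in $U_j$;
- its endpoint has $Q<-q_*$ at the left end of $J^j$, and $Q>0$ at the right end.

This is possible by continuity, because the flow with $a=0$ preserves the strict order of the rates.

Call the solution from $w(\epsilon^j_kv)$ on $[0,s^j_k+t^j(r)]$, with parameter $a_k$, an *approach*. For large $k$, the approaches end in $U_j$ with node $j$ leading, and satisfy the same inequalities for $Q$. Only nodes $1$ and $j$ attain the maximal rate along them. Their other final coordinates lie in the interior of a compact set $\mathcal K$, and they satisfy $|x|<R$. Here $\mathcal K$ and $R>1$ do not depend on $k$.

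*Step 2: constants.* We make the following choices in order.

1. By Lemma 3.3, choose $q_0<q_*$ so that all bursts with $q\le q_0$ exceed $HR$ and end with $\zeta>0$ and $|u|<\eta$.
2. Choose $\zeta_+\in(0,1)$ below all final values of $\zeta$ for $q=q_0$. Make it so small that the sections are transversal to the flow where $|x|\le\zeta_+$.
3. Choose two large indices $k$ for which the intervals $\epsilon^1_kJ^1$ are disjoint and lie in $(0,\zeta_+)$. Call them $J_0,J_1$. The properties of their approaches persist for small $a>0$.
4. In the sequence for $j=2$, choose $k$ so large that $a=a_k<1$ is this small and $J_2=\epsilon^2_kJ^2$ lies below $J_0\cup J_1$. Fix this $a$, and put $\zeta_-=\min J_2$.
5. Choose $q_1\in(0,q_0)$ so that all bursts with $q=q_1$ end with $\zeta<\zeta_-$.

*Step 3: a return map.* For $b\in\{0,1,2\}$, define the box
$$B_{i,b}=\{y_i=0,\ \zeta\in J_b,\ |u|\le\eta\}.$$
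By cyclic symmetry, each box has its approaches. Define a continuous map $\Phi$ on the boxes as follows. Follow the approach, replace the coordinate $Q$ by the nearest value in $[-q_0,-q_1]$, and follow the burst to $\Psi$.

The image of $B_{i,b}$ lies in the section of node $i$ if $b\le1$, and of node $i+1$ if $b=2$. It satisfies $|u|<\eta$. If the approach ends with $Q\le-q_0$, the image has $\zeta>\zeta_+$. If it ends with $Q\ge-q_1$, the image has $\zeta<\zeta_-$. This has two consequences:

- The left and right faces of each box are mapped to $\{\zeta>\zeta_+\}$ and $\{\zeta<\zeta_-\}$, respectively.
- If $\Phi(w)$ lies in a box, then $Q$ was not altered, so a true solution joins $w$ to $\Phi(w)$.

These properties, and the bounds on rates and leaders, follow from strict inequalities on compact families of orbit segments. They therefore persist on an open neighborhood $\mathcal P$ of $(a,c,1)$. For the perturbed map, keep the approach times and the replacement map fixed, and continue the final switching time by transversality. Since $c\ge4$ and $a<1$, we may assume that $\mathcal P$ lies in the stated region.

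*Step 4: itineraries.* Call $(i_k,b_k)$ admissible if $i_{k+1}=i_k$ when $b_k\le1$, and $i_{k+1}=i_k+1$ when $b_k=2$. The Poincaré–Miranda theorem [7] says that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $l$, its $l$th component has opposite signs on the two faces normal to the $l$th axis.

For a periodic admissible sequence, apply it to the cyclic system $\Phi(w_k)=w_{k+1}$, with $w_k=(\zeta_k,u_k)\in B_{i_k,b_k}$. Assign the component $\zeta(\Phi w_k)-\zeta_{k+1}$ to $\zeta_k$, and the components $u(\Phi w_k)-u_{k+1}$ to $u_{k+1}$. Step 3 gives the required signs, so the sequence is realized by a periodic solution.

Every finite admissible word extends to a periodic one. By compactness, every admissible sequence is realized. Let $\Lambda$ be the union of the solutions corresponding to bi-infinite $\Phi$-orbits in the boxes. It is compact and invariant. Lemma 3.4 shows that the leader changes only once when $b_k=2$. This proves (i).

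*Step 5: entropy and connections.* Let $\Lambda_i$ consist of the solutions with $i_k\equiv i$. Suppose two of them start in boxes and remain $\delta$-close on $[0,NT_+]$, where $\delta$ is small. We claim that their first $N$ return times differ by at most $C\delta$.

If this holds at one return, the two return points are close and hence lie in the same box. The next return times are then close, by uniform continuity. Transversality improves their difference to $C\delta$, which proves the claim by induction.

Thus the $2^N$ words in $\{0,1\}^N$ give $\delta$-separated solutions, and the entropy of $\Lambda_i$ is at least $(\log2)/T_+$. A sequence with exactly one symbol $2$ gives a connection from $\Lambda_i$ to $\Lambda_{i+1}$, since the limits of its shifts contain no $2$. This proves (ii).

*Step 6: the $3$-cycle.* Here $\mathcal P$ is a neighborhood of $(a,4,1)$ with $a<1$. Restrict it to the open set on which Lemma 3.5 applies. This set contains $(a,c,1)$ for $c$ slightly below $4$.

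A nonsynchronous solution never becomes synchronous. By Lemma 3.4, a leader cannot be caught by its predecessor. So it can only be caught by its successor, while the third rate is strictly smaller. This proves (iii). ∎

### 3.4 E-I TLNs on paths and other graphs

**Theorem 3 (Chaos on every graph).** *Let $G$ be any graph on $n\ge2$ nodes. For a nonempty open set of parameters with $a>0$, $c>a+1$ and $c>1+1/\tau_I$, the network has $n$ compact invariant sets of positive topological entropy, with node $i$ leading on the $i$th set. If $n=3$, the parameters can be chosen so that all nonnegative solutions are bounded in forward time.*

*Proof.* At $a=0$ the network is independent of $G$ and invariant under all permutations. Take $\beta=1$, with case (A) if $n=3$ and case (B) otherwise. Repeat the proof of Theorem 2 at $a=0$, using only the symbols $0,1$ and $\zeta_-=\min(J_0\cup J_1)$. The persistence argument in Step 3 allows small $a>0$ on any graph. For $n=3$, apply Lemma 3.5 with $\Delta\le2$. ∎

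## 4 Discussion

Theorem 2 establishes the three features attributed to SCOs in [1]: chaos associated with each node, a graph-determined order, and unpredictable dwell times. In our construction the chaos comes from global inhibition and is already present at $a=0$. The edges supply the drift that fixes the order.

The result has several limits. Our parameters have $a$ small and $\tau_I$ near $1$, and we make no claim about the parameter values simulated in [1]. Our orbits pass close to synchrony between large bursts, so their geometry differs from the attractors pictured there. We do not show that $\Lambda$ is attracting, or that the saddles arise in the boundary crisis suggested in [1].

For $n\ne3$ we take $c$ near $4n$. The singleton fixed points then have real unstable eigenvalues, and some solutions outside $\Lambda$ are unbounded. It remains open to prove Theorem 2 for $n\ge4$ with all solutions bounded, and to construct the connections on paths.

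## 5 Appendix

In Sections 5.1–5.4 we have $\tau_I=1$ and $4\le c<4n$. Equations involving the set of active nodes hold almost everywhere.

### 5.1 Spikes and silent phases

Let $m$ be the number of active nodes. If $a=0$ or $m\le1$, then (2) gives

$$\ddot S=(c-2)\dot S+(c-1)S+m(1-cS), \tag{3}$$

$$\dot Q=Q/\nu-(m-1)(cS-1). \tag{4}$$

Since $Q=\Sigma-(1+\nu)S+\nu$ and $c=(1+\nu)^2/\nu$,

$$Q<0\quad\Longrightarrow\quad cS>1+\nu+2\Sigma. \tag{5}$$

**Silent phases.** Put $h(S)=1/(cS)+\log S$. During silence all rates decay as $e^{-t}$, and each $h(S)-y_j/(cS)$ is constant. Suppose the last active node switches off at $S=S_e>1/c$. Then it is the first to switch on again, and it does so transversally, at the value $S'$ determined by

$$h(S')=h(S_e),\qquad 0<S'<1/c. \tag{6}$$

**Order.** For $a=0$,

$$\tfrac{d}{dt}(x_i-x_j)=(c\chi_{ij}-1)(x_i-x_j), \tag{7}$$

where $\chi_{ij}\in[0,1]$ is the slope of the chord of $[\,\cdot\,]_+$ between $y_j$ and $y_i$. Thus the order of the rates is preserved. By convexity, $\chi_{ij}\ge\chi_{il}$ when $x_j\ge x_l$. Hence each cone $\mathcal C_i(\beta)$ is forward invariant. On $\mathcal C_1(\beta)$ we write $D=y_1-\max_{j\ne1}y_j$.

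A *spike* is a maximal interval on which node $1$ is active.

**Lemma 5.1.** *Let $a=0$, and consider a spike in $\mathcal C_1(\beta)$ during which $S$ exceeds $1$. From that time on, $cS>1+\nu$ throughout the spike and at its end. The spike is of exactly one of three types:*

- *finite: it ends, transversally;*
- *critical: the solution eventually stays in $U_1$, with $Q=0$;*
- *explosive: the solution eventually stays in $U_1$, with $Q>0$.*

*At any point of the spike in $U_1$, these types correspond to $Q<0$, $Q=0$ and $Q>0$. Synchronous spikes are finite.*

*Proof.* Start at a time when $S>1$. As long as $Q\ge0$, the variable $S$ increases. Once $Q<0$, (4) and (5) give $cS>1+\nu$ and $\dot Q\le Q/\nu$ for the rest of the spike. Then
$$\tfrac d{dt}\big(e^{-\nu t}(S-1)\big)=e^{-\nu t}Q$$
is bounded above by a negative constant. Since $S>0$, the spike must end, and it ends with $\dot y_1=1-cS<0$.

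Suppose instead that $Q\ge0$ forever. By (2), inactive nodes stay inactive, so $m$ is eventually constant. The value $m=n$ is impossible, because (3) is then oscillatory. So the state is not synchronous. If $m\ge2$, then $\Sigma\ge D$ and $D$ grows like $e^{(c-1)t}$. But the characteristic roots of (3) have real parts at most $c-2$. Hence $m=1$.

Finally, by (2) and (4), a solution in $U_1$ with $Q\ge0$ stays there and keeps the sign of $Q$. ∎

### 5.2 Proof of Lemma 3.1

By symmetry take $j=1$. In each case we construct $\mathcal I$, a number $D_0>0$, and a set
$$\mathcal O=\{\text{states in }\mathcal C_1(\beta):\ y_l=0,\ S\in\mathcal I,\ D\le D_0\},$$
where $l=2$ in case (A) and $l=1$ in case (B). We verify three properties.

- **(P1)** From each state of $\mathcal O$, node $1$ is active at positive times until $S$ exceeds $1$.
- **(P2)** If $D=D_0$, this spike is explosive.
- **(P3)** There is a closed subset of $\mathcal O$, called the *tame* states, which contains the synchronous ones. Tame states return transversally to $\mathcal O$ after one spike, in a continuously varying time, with $S'\in\operatorname{int}\mathcal I$ and $D'\ge3D/2$. A tame state with $D'<D_0$ has a neighborhood in $\mathcal O$ consisting of tame states.

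We first deduce the lemma. By (7), $D'/D$ tends to $e^{(c-1)T_{\rm on}-T_{\rm off}}$ at a synchronous state. So (P3) gives (a), apart from the value $S=0$ in case (A), which is checked below.

For (b), the flow carries an initial piece of $\gamma$ to a path in $\mathcal O$ that is synchronous only at its start. Apply the return map to this path, cutting it at the first point with $D'=D_0$, if there is one. By (P3), the retained piece is tame. If no cut occurs, the value of $D$ at the endpoint grows by a factor of at least $3/2$. After finitely many returns we therefore have a path in $\mathcal O$ from a synchronous state to a state with $D=D_0$.

On this path, the parameters with finite spikes and those with explosive spikes form disjoint open sets, which contain the respective endpoints. Let $r_2$ be the infimum of the explosive parameters, and let $r_1$ be the supremum of the finite ones below $r_2$. All spikes for $r\in[r_1,r_2]$ are critical. By compactness, they all lie in $U_1$ at some common time. The same holds on a slightly larger interval $J$, which we choose with a finite left endpoint and an explosive right endpoint. Lemma 5.1 gives the signs of $Q$.

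#### 5.2.1 Case (A)

Here $y_2=y_3$. Take $\mathcal I=[1/12,\,0.113]$ and $D_0=1/20$. Write $s$ and $d$ for the initial values of $S$ and $D$. All three nodes are active until the first positive zero $t_r$ of $y_2$. Up to that time,
$$\ddot S-2\dot S+9S=3,\qquad \dot S(0)=d-s<0,\qquad D=de^{3t}.$$

Put $\omega=\sqrt8$, $t_h=\pi/\omega$ and $K=e^{t_h}\in(3.03,3.04)$. In time $t_h$, this linear equation multiplies $(S-\frac13,\Sigma-\frac13)$ by $-K$. On $[0,t_h]$ its solution first decreases and then increases, and it satisfies
$$Q=\tfrac23+e^t\Big(\omega(\tfrac13-s)\sin\omega t+(\tfrac13+d-2s)\cos\omega t\Big)\ge\tfrac23-\tfrac{13}{60}K>0.$$

*Properties (P1) and (P2).* Suppose $t_r\le t_h$. By (2) we have $S(t_r)\ge1/4$, so $\dot S(t_r)>0$. Afterwards $m=1$, $\dot Q=Q>0$ and $\ddot S=\dot S+Q>0$. Thus the spike is explosive, and $y_2$ never returns to zero.

If $t_r>t_h$, then
$$S(t_h)=\tfrac13+K(\tfrac13-s)\in(1,1.1),\qquad \dot S(t_h)=K(s-d)\in(0,\tfrac12).$$
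This proves (P1). If also $d=1/20$, we would have
$$1.35<K^3d=D(t_h)\le\Sigma(t_h)=\tfrac13+K(\tfrac13-d)<1.2.$$
This contradiction proves (P2).

*The value $S_r=S(t_r)$ when $t_r>t_h$.* Put $V=\dot S$, so that $\dot V=2V+3-9S$. After $t_h$ we have $\dot V\le-5$ while $V\ge0$, so $S$ gains at most $1/40$. After its peak, $\dot V\le-2|V|-5.37$ as long as $S\ge0.93$. Also $|V|\le S$ there, because $\Sigma\ge0$. If $S$ reached $0.93$ by time $t_r$, its fall from the peak would be at most
$$\int_0^{0.93}\frac{v\,dv}{2v+5.37}\le\frac{0.93\cdot0.465}{6.3}<0.07,$$
by concavity of the integrand. This is impossible, since the peak exceeds $1$. Hence $t_r$ is uniformly bounded, and

$$0.93<S_r<9/8. \tag{8}$$

*Property (P3).* Suppose that $y_2\le0$ on $[t_r,t_r+T]$ for some $T>0$, and that $y_2(t_r+T)=0$. Let $S',D'$ be the final values, and measure time from $t_r$. By (2),
$$e^T-1=4\int_0^Te^tS\,dt.$$
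The function $e^tS$ is nondecreasing, and $4S-D=12x_2$ decays as $e^{-t}$. Therefore

$$4S_re^{-T}\le\frac{1-e^{-T}}T\le4S'\le4S_re^{-T}+D'. \tag{9}$$

The first inequality and (8) give $(e^T-1)/T>3.72$, so $T>2.22$.

Call the initial state tame if such a $T$ exists with $T\le2.8$ and $D'\le1/20$. Then (9) gives
$$\tfrac13<0.335<4S'<0.402+0.05=4\cdot0.113.$$
So the return is transversal and $S'\in\operatorname{int}\mathcal I$. By (7), $D'\ge e^{-2.8}K^3d\ge3d/2$.

There is no earlier zero of $y_2$ in $(0,T)$. Such a zero would occur after time $2.22$ and would require $4S=1$, whereas $4S\le0.452e^{0.58}<1$ there. Moreover $T\ne2.8$, since (9) would give $0.335<4.5e^{-2.8}+0.05<0.324$. Thus the return time is continuous, and tame states with $D'<D_0$ are interior. The tame set is closed, because its defining inequalities are non-strict and the times involved are bounded.

For a synchronous state, $(e^T-1)/T=4S_r<5.5$, which gives $T<2.8$. So these states are tame.

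Finally, the synchronous solution with $s=0$ has its peak $(1+K)/3\in(1,1.35)$ at $t_h$. The preceding argument gives $3.72<4S_r<5.4$. Hence $2.22<T<2.8$, and again $S'\in\operatorname{int}\mathcal I$.

#### 5.2.2 Case (B)

Put $\alpha=c/2-1$ and $\omega=(nc-c^2/4)^{1/2}$, so that $\omega\to0$ as $c\uparrow4n$. Constants $C$ are independent of small $\omega$. Equation (3) becomes

$$\ddot S-2\alpha\dot S+\big(\alpha^2+\omega^2-(n-m)c\big)S=m. \tag{10}$$

Take $D_0=\omega^2$ and $\mathcal I=[0,S_+]$, where $S_+<1/c$ and $h(S_+)=h((1+\nu)/c)$. The quantity $1-cS_+$ stays bounded away from zero as $\omega\to0$. Again write $s,d$ for the initial values of $S,D$.

*Property (P1).* As $\omega\to0$, solutions from $\mathcal O$ approach, uniformly on bounded intervals, synchronous solutions with $c=4n$. These limits stay active for all $t>0$, since $e^{-\alpha t}\Sigma$ is convex with positive initial slope. They have
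$$S=n/\alpha^2+(b_1t+b_0)e^{\alpha t},\qquad b_1=n/\alpha-2ns>0.$$
So there is a fixed $t_0$ such that, for small $\omega$, node $1$ is active on $(0,t_0]$. At $t_0$ all nodes are active, $S>1$, $\dot S>\alpha S$, and $S,\Sigma\le C$. This proves (P1).

*Property (P2).* Let $t_r>t_0$ be the first time at which a node switches off. We have $t_r\le t_0+\pi/\omega$, since otherwise (10) would make $\Sigma$ negative. By Lemma 5.1 and (2), that node stays inactive for the rest of the spike.

The ratio $\psi=\dot S/S$ satisfies
$$\dot\psi\ge(n-m)c-\omega^2-(\psi-\alpha)^2.$$
Hence $\psi\ge\alpha-\omega\tan1>\alpha-1$ on $[t_0,t_0+1/\omega]$. After $t_r$ we have $m<n$, so $\psi$ cannot cross $\alpha-1$ downward. If $t_r\le1/\omega$, it follows that $\psi\ge\alpha-1>1$ forever, and the spike is explosive.

Otherwise $t_r>1/\omega$. By (7) and (10),
$$D(t_r)\ge C^{-1}e^{(c-1)t_r}d,\qquad S(t_r),\Sigma(t_r)\le C\omega^{-1}e^{\alpha t_r}.$$
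Since $c-1-\alpha=c/2$,

$$D(t_r)\ge Ld\max\{S(t_r),\Sigma(t_r)\},\qquad L=C^{-1}\omega e^{c/(2\omega)}. \tag{11}$$

But $D(t_r)\le\Sigma(t_r)$, so $d\le1/L<D_0$. This proves (P2).

*Property (P3).* Consider a finite spike ending at time $t_e$. Let $S',D'$ be the values when node $1$ next switches on. Lemma 5.1 and (6) give $S'\in\operatorname{int}\mathcal I$.

Put $X=e^tS$ and $b=c\beta/n$. On $[t_r,t_e]$ some node is inactive, so the cone condition gives $\min(D,y_1)\ge\beta y_1$. Therefore
$$\tfrac d{dt}(e^tD)=ce^t\min(D,y_1)\ge b\dot X.$$

Call the initial state tame if its spike is finite, $D'/S'\le b/2$ and $D'\le D_0$. Synchronous states are tame. The ratio $D/S$ is constant during silence, so tameness gives
$$\tfrac b2X(t_e)\ge e^{t_e}D(t_e)\ge b\big(X(t_e)-X(t_r)\big).$$
Thus $X(t_e)\le2X(t_r)\le e^{C/\omega}$. As $S(t_e)>1/c$, this bounds $t_e$, and so the tame set is closed.

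The same bound and (6) give $S'\ge\omega/C$. By (11), $D'/S'\ge Ld/2$. Hence $D'\ge\omega Ld/C\ge2d$. Finally, $D'\le\omega^2$ implies $D'/S'\le C\omega<b/2$. So tame states with $D'<D_0$ are interior. ∎

### 5.3 Proof of Lemma 3.2

Let $\bar w(t)$ be the synchronous solution from $w(0)$, and let $\bar y$ be the common value of its $y_i$. Let $\chi$ be the indicator of $\bar y>0$, and put
$$\ell(t)=\int_0^t\chi,\qquad g(t)=e^{c\ell(t)-t}.$$

The conclusions of Lemma 3.1(a) persist for small $a$. So $\bar w$ is a concatenation of segments from a compact family, and the following hold uniformly. The solution is bounded, its speed is bounded above and below, and $\bar y$ has transversal zeros. Also, for some $\lambda>0$,

$$g(s)\le Ce^{-\lambda(t-s)}g(t)\qquad(s\le t). \tag{12}$$

If $j=1$, let $s_k\to\infty$ be onset times and put $\kappa=0$. If $j=2$, let $s_k$ be the last onset time with $a_k\ell(s_k)\le\kappa_*$, and put $\kappa=\kappa_*$. In both cases $a_k\ell(s_k)\to\kappa$. Below, $a=a_k$ and $0\le s\le t\le s_k$.

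*Linearization.* Let $M(t,s)$ be the linearized flow along $\bar w$. It preserves the synchronous plane and the subspace $\{S=0,\ x_I=0\}$. On the latter it equals
$$\frac{g(t)}{g(s)}\,e^{a(\ell(t)-\ell(s))A}.$$

On the plane, $f=\dot{\bar w}$ is one solution. Write any other as $b_1f+b_2f^\perp/\|f\|_2^2$. Liouville's formula gives $\dot b_2=((c+a)\chi-2)b_2$, and $|\dot b_1|\le C|b_2|$. Since $a\ell$ is bounded,
$$|b_2(t)|\le Ce^{-(t-s)}\frac{g(t)}{g(s)}|b_2(s)|.$$
With (12), this gives $\|M(t,s)\|\le Cg(t)/g(s)$ on the whole space.

*Nonlinear error.* Put $\epsilon=\epsilon_k=\delta/g(s_k)$ for a small fixed $\delta>0$, and let $w^v$ be the solution from $w(\epsilon v)$. Suppose that two such solutions are within $C_1\epsilon g$ of $\bar w$ up to time $t$. Their difference solves the linearized equation exactly, except on the set
$$E_t=\{s\le t:\ |\bar y(s)|\le CC_1\epsilon g(s)\}.$$
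On $E_t$, the error is at most a constant times the difference. Transversality and (12) give $|E_t|\le CC_1\epsilon g(t)\le CC_1\delta$. Variation of constants and Gronwall's inequality yield

$$|w^v(t)-w^{\tilde v}(t)|\le C_0e^{C|E_t|}\,\epsilon g(t)\,|v-\tilde v|. \tag{13}$$

Take $C_1=2C_0$ and $\delta$ small. Then (13) with $\tilde v=0$ improves the assumed bound, which therefore holds on all of $[0,s_k]$. The Arzelà–Ascoli theorem gives (a).

Let $\Pi$ subtract the mean from a vector in $\mathbb R^n$. Variation of constants also gives

$$\Pi x^v(t)=\epsilon g(t)\Big(\Pi e^{a\ell(t)A}v+O\big(\epsilon g(t)|v|\big)\Big). \tag{14}$$

The choice of $\kappa_*$ now gives (c), for small $\delta$ and $\eta_0$.

*The limiting path.* The state $F(0)$ is a synchronous onset with $S\in\mathcal I$. Fix $r>0$ and $T>0$, and take a limit point of $w^{re_1}(s_k-T)$. By (12) and (14), its vector $\Pi x$ is a positive multiple of $\Pi\xi(\kappa)+O(e^{-\lambda T})$. For any $\beta'<\beta$ and large $T$, this state lies in $\mathcal C_j(\beta')$ with node $j$ leading. The map $\phi^0_T$ carries it to $F(re_1)$ and preserves both properties. Letting $\beta'\uparrow\beta$ proves (b). ∎

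### 5.4 Proof of Lemma 3.3

While only node $j$ is active, $\dot Q=Q/\nu<0$. By (2) and (5), every other node satisfies
$$\dot y_l\le-y_l+a\Sigma+1-cS<-y_l,$$
and so remains inactive. As in Lemma 5.1, node $j$ switches off transversally at some $S_e>1/c$. Equation (6) gives $\Psi$, and transversality gives continuity.

For $q=0$ we have $S-1=(S(0)-1)e^{\nu t}$. Hence the peak $S_{\max}$ tends to infinity uniformly as $q\to0$. At the peak $Q=\nu-\nu S_{\max}$, and at the end of the spike $Q=\nu-(1+\nu)S_e$. Since $Q$ decreases,
$$S_e\ge\frac{\nu}{1+\nu}S_{\max}\longrightarrow\infty.$$

The other rates only decay. So the peak of $x_j$ tends to infinity, and $x_l/x_j\to0$ at the end of the spike. These ratios are constant during silence, and (6) gives $S(\Psi)\to0^+$. ∎

### 5.5 Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* This is a sign argument of the kind used for cyclic feedback systems [9]. Suppose $z=x_{i+1}-x_i$ has a first zero in $(t_0,t_1]$. Near that time $x_i>x_{i-1}$. Just before it,
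$$y_{i+1}-y_i=cz+a(x_i-x_{i-1})>0,$$
so $\dot z\ge-z$. Then $z$ cannot reach zero. ∎

*Proof of Lemma 3.5.* Put $Y=\max_iy_i$, and put $\varrho=-p/Y$ when $Y>0$. By (2), at almost every such time there is $\vartheta\in[0,\Delta]$ with
$$\dot Y=(c-1+a\vartheta)Y+p,\qquad \Sigma\ge(1+\vartheta)Y.$$
Therefore
$$\dot\varrho\ge\varrho^2-\Big(c-1+a\vartheta+\frac1{\tau_I}\Big)\varrho+\frac{(1+\vartheta)c}{\tau_I}-\frac1{\tau_IY}.$$

The quadratic formed by the first three terms is affine in $\vartheta$, and it is positive for $\vartheta=0$ and $\vartheta=\Delta$. So there are $Y_0,\varepsilon>0$ such that $\dot\varrho\ge\varepsilon(1+\varrho^2)$ whenever $Y\ge Y_0$. Every interval on which $Y\ge Y_0$ thus has length at most $\pi/\varepsilon$.

Eventually $p\le2$, and then $\dot Y\le(c+a\Delta)Y+2$ on these intervals. Hence $Y$ eventually stays below a constant independent of the solution. By (1), the same holds for $x$ and $x_I$. ∎
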